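# Additive Measures of Variability for the Excess Wealth Transform and Its Bivariate Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all functionals that are additive over independent sums and monotone in the excess wealth order or the dispersive order, on bounded random variables and on classes defined by exponential moments. No continuity is assumed. They are mixtures of normalized Kullback–Leibler divergences of exponential tilts, and the order fixes the permitted shape of the mixing measure. On bounded variables, it follows that the non-degenerate Bickel–Lehmann measures of spread for which the spread of an independent sum depends only on the spreads of its terms form, up to a constant factor, a single one-parameter family joining the range to the standard deviation. On the classes of absolutely continuous $\mathbb R^2$-valued vectors with exponential moments, or with a finite $p$th moment, every additive functional that is monotone in the bivariate excess wealth transform is a sum of two marginal functionals.

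**Keywords:** Excess wealth transform; Dispersive order; Conditional quantile function; Additive functional; Exponential tilting.

## 1. Introduction

The variance has one great advantage over most measures of variability: it adds over independent components. Its weakness is that it says little about a particular tail. This weakness led to comparisons based on the whole quantile function, such as the dispersive order of Bickel and Lehmann (1979) and the excess wealth order of Fernández-Ponce et al. (1998) and Shaked and Shanthikumar (1998). The latter compares the excess wealth transforms (EWT)
$$W_X(u)=\int_u^1\big(Q_X(p)-Q_X(u)\big)\,dp,\qquad 0<u<1,$$
where $Q_X$ is the quantile function of $X$. Many numerical measures respect these orders (see Sordo, 2008), but they are rarely additive. Recently, Sunoj and Babu (2026) introduced a bivariate excess wealth transform (BEWT), which is the EWT of each variable given that the other exceeds one of its quantiles. It is designed to reflect both upper-tail variability and dependence.

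We ask how much of this information can be retained by a measure that still adds like the variance.

The corresponding question for measures of location has been answered. Extending work of Goovaerts et al. (2004), Mu et al. (2024) showed that the additive statistics of bounded variables that respect the usual stochastic order are the mixtures of $\theta^{-1}\log Ee^{\theta X}$. Fritz et al. (2026) treated heavy tails, and Whitmeyer (2026a) treated random vectors. For the convex order on variables with all moments, Pomatto et al. (2020) obtained only the mean and the variance; see also Whitmeyer (2026b).

The orders in these papers are preserved by adding independent noise. The dispersive and excess wealth orders are not (Lewis and Thompson, 1981; Hu et al., 2006). They also compare fewer pairs than the convex order of the centred variables, so monotonicity is a weaker hypothesis. We know of no earlier classification for them.

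Our answer is expressed through
$$k_X(\theta)=\frac{d}{d\theta}\Big(\frac1\theta\log Ee^{\theta X}\Big).$$
On bounded variables, and on classes defined by exponential moments, the additive functionals that respect the dispersive order are exactly the integrals $\int k_X\,d\mu$, with $\mu$ a positive measure satisfying a growth or support condition. Such a functional respects the excess wealth order exactly when $\mu$ has a non-decreasing density on the negative half-line.

For the BEWT the answer is rigid. On the classes of absolutely continuous vectors defined in Section 2, an additive monotone functional depends only on the two marginal laws.

The general plan comes from Pomatto et al. (2020) and Mu et al. (2024): produce an ordering by adding independent noise, and then apply the Riesz representation theorem. The new work is to construct noise that orders all quantile *increments*, and in the bivariate case to do so for all conditional laws at once.

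Section 2 gives the definitions and examples, and Section 3 the fundamental properties of $k_X$. The noise is constructed in Section 4. The univariate characterizations are proved in Section 5 and the bivariate ones in Section 6.

## 2. Additive measures of variability

All functionals are real valued and depend only on the law. Distinct random variables appearing in a sum are independent. A functional $\Phi$ is *additive* if $\Phi(X+Y)=\Phi(X)+\Phi(Y)$. It is *monotone* for an order $\preceq$ if $X\preceq Y$ implies $\Phi(X)\le\Phi(Y)$.

**Definition 2.1.** For integrable $X$ and $Y$, write

- $X\le_{disp}Y$ if $Q_Y-Q_X$ is non-decreasing;
- $X\le_{ew}Y$ if $W_X\le W_Y$;
- $X\le_{dil}Y$ if $X-EX$ precedes $Y-EY$ in the convex order.

Each of these relations implies the next (Fagiuoli et al., 1999; Shaked and Shanthikumar, 2007, Chapter 3).

**Definition 2.2.** Let $\mathbf X=(X_1,X_2)$ be absolutely continuous and integrable. Following Sunoj and Babu (2026), let $W_{12}(u_1,u_2)$ be the EWT at $u_1$ of $(X_1\mid X_2>Q_{X_2}(u_2))$. Let $W_{21}(u_1,u_2)$ be the EWT at $u_2$ of $(X_2\mid X_1>Q_{X_1}(u_1))$. Write $\mathbf X\le_{bew}\mathbf Y$ if $W^{\mathbf X}_{12}\le W^{\mathbf Y}_{12}$ and $W^{\mathbf X}_{21}\le W^{\mathbf Y}_{21}$ on $(0,1)^2$.

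Sunoj and Babu take the components to be non-negative. We allow both signs, as is appropriate for net wealth.

If $\mathbf X\le_{bew}\mathbf Y$, then letting $u_2\to0$ gives $W_{X_1}\le W_{Y_1}$ at common continuity points of the quantile functions, and hence everywhere by left continuity. The second components are treated alike, so
$$\mathbf X\le_{bew}\mathbf Y\ \Longrightarrow\ X_i\le_{ew}Y_i,\quad i=1,2.\tag{2.1}$$

For $0\le R<\infty$ and $1\le p<\infty$ we use the following classes, each closed under independent sums:

- $\mathcal B$: all bounded random variables;
- $\mathcal E_R$: all $X$ with $Ee^{T|X|}<\infty$ for some $T>R$;
- $\mathcal E_R^{(2)}$: all absolutely continuous $\mathbf X$ with $Ee^{T(|X_1|+|X_2|)}<\infty$ for some $T>R$;
- $\mathcal L_p^{(2)}$: all absolutely continuous $\mathbf X$ with $E|\mathbf X|^p<\infty$.

**Definition 2.3.** Put $L_X(\theta)=\log Ee^{\theta X}$ and $K_X(\theta)=L_X(\theta)/\theta$, with $K_X(0)=EX$. The *dispersion profile* of $X$ is
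$$k_X(\theta)=K_X'(\theta)=\int_0^1 s\,L_X''(s\theta)\,ds.\tag{2.2}$$
For a positive, locally finite Borel measure $\mu$ on $\mathbb R$, put $\Phi_\mu(X)=\int k_X\,d\mu$. We call $\mu$ *admissible* if its restriction to $(-\infty,0)$ has a non-decreasing density.

The profile is continuous, and it is strictly positive unless $X$ is constant. It satisfies
$$k_{X+Y}=k_X+k_Y,\qquad k_{aX+b}(\theta)=a^2k_X(a\theta),\qquad k_X(0)=\tfrac12\operatorname{Var}X.\tag{2.3}$$
The function
$$D_X(\theta)=\theta^2k_X(\theta)=\theta L_X'(\theta)-L_X(\theta)$$
is the Kullback–Leibler divergence of the law tilted by $e^{\theta x}$ from the original law. Since $D_X'=\theta L_X''$, it increases away from $0$ on each half-line, strictly so unless $X$ is constant. If $X$ is bounded with range $\rho(X)=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$, then
$$k_X\le\rho(X)^2/8,\qquad \int_{\mathbb R}k_X(\theta)\,d\theta=\rho(X).\tag{2.4}$$

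**Example 2.1.** A normal variable has the constant profile $\sigma^2/2$. A Poisson variable with mean $m$ has profile $m\int_0^1se^{s\theta}ds$. If $U$ is uniform on $(0,1)$, then $D_U(\theta)=\log|\theta|-1+o(1)$ as $|\theta|\to\infty$.

**Example 2.2.** The measure $\mu=2\delta_0$ gives the variance, and Lebesgue measure gives the range. Lebesgue measure on $[0,a]$ gives the loading $K_X(a)-EX$ of the exponential premium.

## 3. Fundamental properties of the dispersion profile

**Lemma 3.1 (Monotonicity).** *Let $L_X$ and $L_Y$ be finite on an open interval $I\ni0$.*

*(a) If $X\le_{disp}Y$, then $k_X\le k_Y$ on $I$.*

*(b) If $X\le_{ew}Y$, then $k_X\le k_Y$ on $I\cap[0,\infty)$.*

*(c) If $X\le_{dil}Y$, then $\int_Jk_X\le\int_Jk_Y$ for every interval $J\subset I$ with an endpoint at $0$.*

*Proof.* Let $\phi=Q_Y-Q_X$. For $0\le s\le1$, the function $Q_s=Q_X+s\phi$ is a quantile function. Let $F_s$ and $K_s$ correspond to it. Since $e^{\theta Q_s}\le e^{\theta Q_X}+e^{\theta Q_Y}$ and $\phi$ has all moments, we may differentiate to get
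$$\partial_sK_s(\theta)=\frac{\int_0^1\phi\,e^{\theta Q_s}\,du}{\int_0^1e^{\theta Q_s}\,du}.\tag{3.1}$$
In an exponential family, the derivative of a mean is its covariance with the canonical statistic. So if $\phi$ is non-decreasing, (3.1) is non-decreasing in $\theta$. Integrating over $s$ shows that $K_Y-K_X$ is non-decreasing, which is (a).

For (b), put $\bar\phi(u)=(1-u)^{-1}\int_u^1\phi$. Then $\bar\phi'=(W_Y-W_X)/(1-u)^2\ge0$ almost everywhere. For $\theta>0$, substitute $e^{\theta Q_s(u)}=\int\theta e^{\theta x}1\{F_s(x)<u\}\,dx$ in (3.1). This gives
$$\partial_sK_s(\theta)=\frac{\int\bar\phi(F_s(x))\,e^{\theta x}(1-F_s(x))\,dx}{\int e^{\theta x}(1-F_s(x))\,dx}.$$
This is again the mean of a non-decreasing function in an exponential family. Hence (b) holds for $\theta>0$, and at $0$ by continuity.

Part (c) is the inequality $Ee^{\theta(X-EX)}\le Ee^{\theta(Y-EY)}$, together with monotone convergence. ∎

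The restriction of an admissible measure to $(-\infty,0)$ is a mixture of Lebesgue measures on intervals $(a,0)$, $-\infty\le a<0$. Parts (b) and (c) therefore show that $\Phi_\mu$ is monotone for $\le_{ew}$ whenever $\mu$ is admissible and carried by $I$. The next lemma contains the converse.

**Lemma 3.2 (Recovery of the measure).** *Suppose that $\mu[-T,T]=O(T)$ as $T\to\infty$. Then $\Phi_\mu$ is finite on $\mathcal B$, and its differences between bounded absolutely continuous variables determine $\mu$. If $\Phi_\mu$ is monotone for $\le_{ew}$ on those variables, then $\mu$ is admissible.*

*Proof.* The monotonicity of $D_X$ gives $k_X(\theta)\le16k_X(\theta')$ whenever $2^j\le\theta\le2^{j+1}\le\theta'\le2^{j+2}$. Hence
$$\int_{[2^j,2^{j+1}]}k_X\,d\mu\le C\int_{2^{j+1}}^{2^{j+2}}k_X(\theta)\,d\theta,\qquad j\ge0.$$
The negative half-line is similar, and finiteness follows from (2.4).

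Let $\gamma$ be smooth with $\gamma'$ supported in $[-S,S]$. Let $V$ be $N(0,1/n)$ conditioned on $[-S-2,S+2]$, and put $Y_s=nV+s\gamma(V)$. For small $s\ge0$ this is a smooth function of $V$ with positive derivative. Direct differentiation gives
$$\partial_sk_{Y_s}(\theta)=\operatorname{Cov}(Y_s,\gamma(V)),$$
where the covariance is computed under the tilt $e^{\theta Y_s}$. Since $\gamma$ is constant near each end of the support of $V$, this covariance decays exponentially in $|\theta|$, uniformly for small $s$. Therefore
$$\frac{d}{ds}\Phi_\mu(Y_s)\Big|_{s=0+}=\int n\operatorname{Cov}_\theta(V,\gamma(V))\,\mu(d\theta),$$
where under $P_\theta$ the variable $V$ is $N(\theta,1/n)$ conditioned on the same interval.

On $|\theta|\le S+1$ the conditioning has an effect exponentially small in $n$. Gaussian integration by parts then shows that the integrand tends uniformly to $\gamma'(\theta)$.

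For $\theta>S+1$, comparing the density below $S$ with the density on $[S+\frac12,S+1]$ gives $P_\theta(V\le S)\le Ce^{-n(\theta-S)/4}$. With the symmetric estimate, the integrand is at most $Cne^{-n(|\theta|-S)/4}$ in absolute value on $|\theta|>S+1$. Consequently
$$\lim_{n\to\infty}\frac{d}{ds}\Phi_\mu(Y_s)\Big|_{s=0+}=\int\gamma'\,d\mu.\tag{3.2}$$
This determines $\mu$.

Now fix $a,\eta>0$. Let $\beta\ge0$ be smooth with compact support in $(-\infty,-2a]$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,-2a]$ and to $0$ on $[-a,\infty)$. Take $\gamma=-\beta-\eta\chi$.

For small $s>0$, the relation $Y_0\le_{ew}Y_s$ means that $E[\gamma(V)\mid V>v]\ge\gamma(v)$ for all $v$ in the interior of the support. For $v\ge-2a$ this holds because $\gamma$ is non-decreasing there. For $v<-2a$ it holds when $n$ is large, because the right side is at most $-\eta$ and the left side tends to $0$ uniformly.

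Monotonicity and (3.2) now give $\int\gamma'd\mu\ge0$. Letting $\eta\to0$ gives $-\int\beta'd\mu\ge0$. Thus the distributional derivative of $\mu$ on $(-\infty,0)$ is non-negative, and $\mu$ is admissible. ∎

We also need a standard extension argument, used in a similar way by Mu et al. (2024).

**Lemma 3.3 (Linear extension).** *Let $\Omega$ be a compact metric space or $\mathbb R$. On a class closed under independent sums, let $X\mapsto\kappa_X$ be an additive map into the non-negative continuous functions on $\Omega$, with some $\kappa_X$ strictly positive. Let $\Phi$ be additive, and suppose that $\kappa_X\le\kappa_Y$ implies $\Phi(X)\le\Phi(Y)$.*

*Then there is a positive linear functional $\Lambda$ on*
$$\mathcal V=\{f\in C(\Omega):|f|\le\kappa_Z\text{ for some }Z\}$$
*with $\Lambda(\kappa_X)=\Phi(X)$. On compactly supported functions, $\Lambda$ is integration against a positive locally finite measure.*

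*Proof.* For $f\in\mathcal V$ put
$$\pi(f)=\inf\big\{(\Phi(X)-\Phi(Y))/n:\ n\ge1,\ nf\le\kappa_X-\kappa_Y\big\}.$$
If $|f|\le\kappa_Z$, the hypothesis gives $|\pi(f)|\le\Phi(Z)$. By additivity, $\pi$ is subadditive and homogeneous for positive rationals. The bound just stated extends homogeneity to positive reals.

The Hahn–Banach theorem gives a linear $\Lambda\le\pi$. Since $\pi(\pm\kappa_X)\le\pm\Phi(X)$, we have $\Lambda(\kappa_X)=\Phi(X)$. Since $\pi(f)\le0$ for $f\le0$, the functional $\Lambda$ is positive. Finally $\mathcal V\supset C_c(\Omega)$, so the Riesz theorem applies. ∎

## 4. Ordering by independent noise

Let $Z$ have density $g$ and distribution function $G$, and let $g(z)>0$. Write $Q_{X+Z}(G(z))=z+q$. The equation $EG(z+q-X)=G(z)$ becomes
$$E\int_0^{X-q}\omega(w)\,dw=0,\qquad \omega(w)=\frac{g(z-w)}{g(z)}.\tag{4.1}$$
We use two kinds of noise, and in each we replace $z$ by the increasing parameter $\theta=-g'(z)/g(z)$.

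**(H)** If $g(z)\propto(\cosh\varepsilon z)^{-T/\varepsilon}$, then $\theta=T\tanh\varepsilon z$ and
$$\omega(w)=\big(\cosh\varepsilon w-(\theta/T)\sinh\varepsilon w\big)^{-T/\varepsilon}.$$

**(N)** If $g(z)\propto e^{-\varepsilon z^2/2}$, then $\theta=\varepsilon z$ and $\omega(w)=e^{\theta w-\varepsilon w^2/2}$.

In both cases $\omega$ and $\partial_\theta\omega$ extend continuously to $|\theta|\le T$, $\varepsilon\ge0$, with $\omega=e^{\theta w}$ at $\varepsilon=0$. On this range,
$$0<\omega\le e^{T|w|},\qquad|\partial_\theta\omega|\le|w|e^{(T+2\varepsilon)|w|}.\tag{4.2}$$
For (H), these bounds hold because the expression in brackets lies between $e^{-\varepsilon|w|}$ and $e^{\varepsilon|w|}$. The same fact gives $\omega\ge e^{-T|w|}$ for (H).

**Lemma 4.1.** *Let $T,\varepsilon_0>0$ and $T'>T+2\varepsilon_0$. Let $\mathcal M$ be the weakly compact set of laws with $Ee^{T'|X|}\le M$. For either kind of noise, (4.1) has a unique root $q_X(\theta,\varepsilon)$. Both $q$ and $\partial_\theta q$ are continuous on $\mathcal M\times[-T,T]\times[0,\varepsilon_0]$, and*
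$$q_X(\theta,0)=K_X(\theta),\qquad\partial_\theta q_X(\theta,0)=k_X(\theta).$$

*Proof.* Let $H$ be the left side of (4.1). By (4.2) and uniform integrability, $H$, $\partial_\theta H$ and $\partial_qH=-E\omega(X-q)<0$ are jointly continuous in the law, $\theta$, $\varepsilon$ and $q$. By monotone convergence, $H$ is eventually positive as $q\to-\infty$ and eventually negative as $q\to\infty$.

The root is therefore unique and continuous, and $\partial_\theta q=-\partial_\theta H/\partial_qH$ is continuous too. At $\varepsilon=0$, equation (4.1) reads $Ee^{\theta(X-q)}=1$, or $EX=q$ when $\theta=0$. ∎

For a vector $\mathbf X$, let $k^{\mathbf X}_{12}(\cdot,\eta)$ be the profile of $X_1$ under the probability with density $e^{\eta X_2}/Ee^{\eta X_2}$. Define $k^{\mathbf X}_{21}(\cdot,\eta)$ by interchanging the components. For $\mathbf X\in\mathcal E^{(2)}_R$, formula (2.2) shows that both functions are strictly positive and continuous in a neighbourhood of $[-R,R]\times[0,R]$. They are additive over independent sums.

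**Theorem 4.1.** *(a) If $X,Y\in\mathcal E_R$ and $k_X<k_Y$ on $[-R,R]$, then $X+Z\le_{disp}Y+Z$ for some $Z\in\mathcal E_R$.*

*(b) If $\mathbf X,\mathbf Y\in\mathcal E_R^{(2)}$ satisfy $k_{12}^{\mathbf X}<k_{12}^{\mathbf Y}$ and $k_{21}^{\mathbf X}<k_{21}^{\mathbf Y}$ on $[-R,R]\times[0,R]$, then $\mathbf X+\mathbf Z\le_{bew}\mathbf Y+\mathbf Z$ for some $\mathbf Z\in\mathcal E^{(2)}_R$ with independent components.*

*Proof.* Choose $T'>T>R$ so that the exponential moments of order $T'$ are finite and the strict inequalities hold with $T$ in place of $R$. The noise (H) belongs to $\mathcal E_R$.

(a) By Lemma 4.1, $q_Y-q_X$ is increasing in $\theta\in[-T,T]$ for small $\varepsilon$. Since
$$Q_{Y+Z}(G(z))-Q_{X+Z}(G(z))=(q_Y-q_X)(T\tanh\varepsilon z,\varepsilon),$$
the assertion follows.

(b) Let $Z_1,Z_2$ be independent with law (H), and let $h$ be their hazard rate. From
$$1/h(z)=\int_0^\infty\omega(-w)\,dw$$
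we get $0<h\le T$. We claim that
$$\varepsilon_n\to0,\quad T\tanh\varepsilon_nz_n\to\zeta\quad\Longrightarrow\quad h(z_n)\to\zeta_+=\max(\zeta,0).\tag{4.3}$$
Fatou's lemma gives $\limsup h(z_n)\le\zeta_+$. Log-concavity of $g$ gives $\omega(-w)\le e^{-\theta w}$, so $h\ge\theta$. These two facts prove (4.3). The hypothesis of (4.3) is unchanged by a bounded shift of $z_n$.

Fix a level $u_2=G(z)$ and put $t=Q_{X_2+Z_2}(u_2)$. By Lemma 4.1, $t-z$ is bounded uniformly in $z$ and in small $\varepsilon$. Given $X_2+Z_2>t$, the variable $X_1+Z_1$ has the law of $A+Z_1$, where $A$ is $X_1$ reweighted in proportion to
$$\frac{1-G(t-X_2)}{1-G(t)}=\exp\int_0^{X_2}h(t-y)\,dy.$$
This weight lies between $e^{-T|X_2|}$ and $e^{T|X_2|}$. Hence all such laws $A$ lie in one set $\mathcal M$ of Lemma 4.1. Define $B$ from $\mathbf Y$ in the same way, at the same level $u_2$.

Suppose that $A_n+Z_1\le_{disp}B_n+Z_1$ fails along some $\varepsilon_n\to0$ and levels $G(z_n)$. Pass to a subsequence with $T\tanh\varepsilon_nz_n\to\zeta$. By (4.3) and dominated convergence, $A_n$ converges in law to $X_1$ tilted by $e^{\zeta_+X_2}$, and $B_n$ to $Y_1$ tilted by $e^{\zeta_+Y_2}$. Lemma 4.1 then gives, uniformly on $[-T,T]$,
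$$\partial_\theta(q_{B_n}-q_{A_n})(\theta,\varepsilon_n)\longrightarrow k_{12}^{\mathbf Y}(\theta,\zeta_+)-k_{12}^{\mathbf X}(\theta,\zeta_+)>0.$$
As in (a), the dispersive ordering holds for large $n$, a contradiction.

Thus for all small $\varepsilon$ the conditional laws are dispersively ordered at every level $u_2$. This gives the inequality for $W_{12}$, and the argument for $W_{21}$ is symmetric. ∎

**Remark 4.1.** When $R=0$, the hypothesis of (b) says only that $\operatorname{Var}X_i<\operatorname{Var}Y_i$ for $i=1,2$. No condition on the dependence is needed.

On the class $\mathcal B$ the noise must itself be bounded. Its endpoints require a separate argument.

**Lemma 4.2.** *Let $A$ and $B$ be bounded variables with bounded densities, and let $k_A<k_B$ on $\mathbb R$. Suppose that $Q_B-2Q_A$ is constant near $0$ and constant near $1$. Then $A+Z\le_{disp}B+Z$ for some bounded $Z$.*

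*Proof.* Let $|A|,|B|\le r$, and let the densities be at most $1/c$. Put $\phi=Q_B-Q_A$. For $0\le s\le1$, let $A_s$ have quantile function $Q_s=Q_A+s\phi$ and distribution function $F_s$.

All difference quotients of $Q_s$ are at least $c$, so $F_s$ is Lipschitz with constant $1/c$. Choose $u_0<1$ so that $Q_B-2Q_A$ is constant on an open interval containing $[u_0,1)$ and on one containing $(0,1-u_0]$. On each of these intervals the difference quotients of $\phi$ are also at least $c$. Put
$$\ell=\frac{1-u_0}4,\qquad\Gamma(\theta)=c^2\ell^4e^{(\theta-1)c\ell}-8r^2.$$

Make three choices in turn:

1. Take $T\ge2$ with $\Gamma(T)\ge0$.
2. By Lemma 4.1 for the noise (N), take $0<\varepsilon\le1/r$ such that $q_B-q_A$ is increasing on $|\theta|\le T+1$.
3. Take $b\ge(T+1)/\varepsilon+3r$ with $\varepsilon\Gamma(\varepsilon(b-r))\ge4r/c$.

Let $Z$ be $N(0,1/\varepsilon)$ conditioned on $(-b,b)$, with density $g$ and distribution function $G$. Put $t_s(z)=Q_{A_s+Z}(G(z))$, so that $|t_s(z)-z|\le r$. We must show that $t_1-t_0$ is non-decreasing on $(-b,b)$.

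For $|z|\le(T+1)/\varepsilon$, equation (4.1) involves only $|w|\le2r$ and is unaffected by the truncation. The second choice settles this range. By reflection, it remains to treat $z\ge(T+1)/\varepsilon$, where $t_s(z)\ge T/\varepsilon$.

The function $(s,t)\mapsto\int_0^1G(t-Q_s(u))\,du$ is continuously differentiable, because $Q_s$ is strictly increasing and $g$ is bounded with only two discontinuities. Its $t$-derivative at $t_s(z)$ is positive. Implicit differentiation gives $\partial_st_s=v_s(t_s)$, where
$$v_s(t)=\frac{\int_0^1\phi(u)g(t-Q_s(u))\,du}{\int_0^1g(t-Q_s(u))\,du}=m\big(\varepsilon t,F_s(t-b)\big).$$
Here
$$m(\theta,a)=\frac1J\int_a^1\phi\,w\,du,\qquad J=\int_a^1w\,du,\qquad w=e^{\theta Q_s-\varepsilon Q_s^2/2}.$$
It suffices to show that $v_s$ is non-decreasing on the interval where $t\ge T/\varepsilon$ and $F_s(t-b)<1$. Indeed, $t_s(z')-t_s(z)$ is then non-decreasing in $s$ whenever $z'>z$.

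For $\theta\ge T$ the weight $w$ is increasing, and $w(u_0+\ell)\ge e^{(\theta-1)c\ell}w(u_0)$. We have
$$\partial_\theta m=\frac1{J^2}\iint_{a<u<u'<1}\big(\phi(u')-\phi(u)\big)\big(Q_s(u')-Q_s(u)\big)w(u)w(u')\,du\,du'.$$
Also, $m$ is locally Lipschitz in $a$, with $\partial_am=(m-\phi(a))w(a)/J$ almost everywhere. Both derivatives are non-negative if $a\ge u_0$.

Let $a<u_0$. In the formula for $\partial_\theta m$, the pairs with $u<u_0$ contribute at least $-8r^2w(u_0)/J$, and all other pairs contribute non-negatively. Since $\int_{1-\ell}^1w\ge\ell J$, the pairs with $u_0+\ell<u<u_0+2\ell$ and $u'>1-\ell$ contribute at least $c^2\ell^4w(u_0+\ell)/J$. Thus
$$\partial_\theta m\ge\Gamma(\theta)\frac{w(u_0)}J,\qquad\partial_am\ge-4r\frac{w(u_0)}J.$$
The function $F_s(t-b)$ vanishes for $t\le b-r$ and has Lipschitz constant $1/c$. The lower right Dini derivative of $v_s$ is therefore at least
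$$\Big(\varepsilon\Gamma(\varepsilon t)-\frac{4r}c\,1\{t\ge b-r\}\Big)\frac{w(u_0)}J\ge0.$$
Since $v_s$ is continuous, it is non-decreasing. ∎

## 5. Characterizations in the univariate case

**Theorem 5.1.** *A functional on $\mathcal B$ or on $\mathcal E_R$ is additive and monotone for $\le_{disp}$ if and only if*
$$\Phi(X)=\int k_X(\theta)\,\mu(d\theta)$$
*for a positive, locally finite measure $\mu$. For $\mathcal B$ the condition on $\mu$ is $\mu[-T,T]=O(T)$ as $T\to\infty$. For $\mathcal E_R$ the condition is that $\mu$ is supported in $[-R,R]$. The measure is unique. Moreover:*

*(i) $\Phi$ is monotone for $\le_{ew}$ if and only if $\mu$ is admissible.*

*(ii) $\Phi$ is monotone for $\le_{dil}$ if and only if both $\mu$ and its reflection are admissible, that is, $\mu$ is unimodal about $0$.*

*Proof.* Sufficiency, uniqueness and (i) follow from Lemmas 3.1 and 3.2. Sufficiency in (ii) follows from Lemma 3.1(c) and the monotonicity of the variance. For necessity in (ii), apply (i) to $\Phi(X)$ and to $\Phi(-X)$. It remains to construct $\mu$.

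*The class $\mathcal E_R$.* Suppose that $k_X\le k_Y$ on $[-R,R]$, and let $U$ be uniform on $(0,1)$. Apply Theorem 4.1(a) to a sum of $n$ copies of $X$, and to a sum of $U$ and $n$ copies of $Y$. Cancelling the noise by additivity gives
$$n\Phi(X)\le n\Phi(Y)+\Phi(U).$$
Hence $\Phi(X)\le\Phi(Y)$. Lemma 3.3 with $\Omega=[-R,R]$ gives the representation.

*The class $\mathcal B$.* We proceed in four steps.

*Step 1: variables of small range.* Monotonicity makes $\Phi$ translation invariant, and gives $\Phi\ge\Phi(0)=0$.

There is $\delta_0>0$ such that $\Phi(X)\le1$ whenever $\rho(X)\le\delta_0$. Otherwise we could choose independent $X_n\in[0,2^{-n}]$ with $\Phi(X_n)>1$, and the value of $\Phi$ at the bounded variable $\sum X_n$ would exceed every integer. Applying this bound to a sum of $\lfloor\delta_0/\rho(X)\rfloor$ copies of $X$ gives
$$0\le\Phi(X)\le2\rho(X)/\delta_0\qquad\text{when }\rho(X)\le\delta_0.\tag{5.1}$$

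*Step 2: removing the middle of a distribution.* Write $X\approx Y$ if the laws of $\operatorname{ess\,sup}X-X$ and $\operatorname{ess\,sup}Y-Y$ agree on some interval $[0,\delta)$, and the same holds for the distances from the essential infima. This relation is preserved by independent sums and positive scaling.

If $X\approx Y$, then $Q_X-Q_Y$ is constant near each end of $(0,1)$. Also
$$D_X(\theta)-D_Y(\theta)\to0\qquad(|\theta|\to\infty).\tag{5.2}$$
To see this for $\theta\to\infty$, put $\xi=\operatorname{ess\,sup}X-X$, so that
$$D_X(\theta)=-\theta\,\frac{E\xi e^{-\theta\xi}}{Ee^{-\theta\xi}}-\log Ee^{-\theta\xi}.$$
The event $\xi\ge\delta$ contributes $O(e^{-\theta\delta})$ to these expectations, while $Ee^{-\theta\xi}\ge P(\xi\le\delta/2)e^{-\theta\delta/2}$. The case $\theta\to-\infty$ is symmetric.

Given $X$ and $\delta>0$, let $\psi$ be continuous, with slope $1$ within distance $\delta$ of either endpoint of the range of $X$ and slope $0$ elsewhere. Put $X^\delta=\psi(X)$. Then
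$$X^\delta\approx X,\qquad X^\delta\le_{disp}X,\qquad\rho(X^\delta)\le2\delta.$$

*Step 3: if $k_X\le k_Y$ on $\mathbb R$, then $\Phi(X)\le\Phi(Y)$.* Adding $U$ to both variables changes neither the hypothesis nor the conclusion. We may therefore assume that both have bounded densities, and that
$$D_X(2\theta)-D_X(\theta)\ge D_U(2\theta)-D_U(\theta)\to\log2\qquad(|\theta|\to\infty).$$
Fix $\delta>0$ and put $X'=(2X)^\delta$. By (5.2) there is $T_1>0$ such that
$$k_X(\theta)\le k_{X'}(\theta)\qquad\text{for }|\theta|\ge T_1.\tag{5.3}$$
By (2.4) we may take $\delta'$ so small that $Y'=(Y/2)^{\delta'}$ satisfies $k_{Y'}<k_{X'}$ on $[-T_1,T_1]$. Put
$$A=X+Y',\qquad B=Y+X'.$$

Then $k_A<k_B$ on $[-T_1,T_1]$. The same inequality holds outside this interval, by (5.3) and because Lemma 3.1(a) gives $D_{Y'}(\theta)\le D_Y(\theta/2)<D_Y(\theta)$.

Both $A$ and $B$ have bounded densities, and $B\approx Y+2X\approx2A$. Lemma 4.2 therefore applies, and
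$$\Phi(X)\le\Phi(A)\le\Phi(B)=\Phi(Y)+\Phi(X').$$
By (5.1), $\Phi(X')\to0$ as $\delta\to0$.

*Step 4: the representation.* Lemma 3.3 with $\Omega=\mathbb R$ gives a functional $\Lambda$ and a measure $\mu$. For any $X\in\mathcal B$ and $\delta>0$, Step 3 supplies $X'$ with $\rho(X')\le2\delta$ and $k_X\le k_{X+U}\le k_{X'}$ outside a compact interval. If $\chi\in C_c(\mathbb R)$ takes values in $[0,1]$ and equals $1$ on that interval, then
$$0\le\Phi(X)-\int\chi k_X\,d\mu=\Lambda\big((1-\chi)k_X\big)\le\Phi(X').$$
Letting $\chi\uparrow1$ and then $\delta\to0$ gives $\Phi=\Phi_\mu$.

Finally, (2.3) and (5.1) give, for large $T$,
$$T^{-2}\,\mu[-T,T]\min_{[-1,1]}k_U\le\Phi(U/T)\le\frac2{\delta_0T}.$$
This is the growth condition. ∎

**Example 5.1.** On $\mathcal B$, the additive functional $k_X(1)$ respects the excess wealth order but not the dilation order. The functional $k_X(-1)$ respects the dispersive order but not the excess wealth order. Additive measures therefore distinguish all three orders.

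Following Bickel and Lehmann (1979), call $\Delta$ a *measure of spread* if it is monotone for $\le_{disp}$ and $\Delta(aX+b)=|a|\Delta(X)$. Call it *non-degenerate* if it is positive for every non-constant $X$. Let $\Delta_1$ be the range and $\Delta_2$ the standard deviation, and put
$$\Delta_p(X)=\Big((p-1)\int_{\mathbb R}\frac{\log Ee^{\theta(X-EX)}}{|\theta|^{p+1}}\,d\theta\Big)^{1/p},\qquad1<p<2.$$
The next theorem does not prescribe the rule by which spreads combine.

**Theorem 5.2.** *Let $\Delta$ be a non-degenerate measure of spread on $\mathcal B$. Then $\Delta(X+Y)$ is a function of $(\Delta(X),\Delta(Y))$ for independent $X,Y$ if and only if $\Delta$ is a positive multiple of $\Delta_p$ for some $p\in[1,2]$. In that case*
$$\Delta(X+Y)^p=\Delta(X)^p+\Delta(Y)^p,$$
*and $\Delta$ also respects the excess wealth order.*

*Proof.* Integration by parts and (2.4) give $\Delta_p(X)^p=\int k_X(\theta)|\theta|^{1-p}d\theta$ for $1\le p<2$. Theorem 5.1 and (2.3) then show that each $\Delta_p$ is a measure of spread with the stated properties.

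Conversely, write $\Delta(X+Y)=\Delta(X)\oplus\Delta(Y)$. We first identify $\oplus$ by the argument of Bohnenblust (1940).

Take independent uniform variables $U_i$ with a common law, scaled so that $\Delta(U_i)=1$. Then $a\oplus b=\Delta(aU_1+bU_2)$ is commutative, associative and homogeneous. It is non-decreasing in each argument, because adding an independent variable with a log-concave density preserves $\le_{disp}$ (Lewis and Thompson, 1981).

The sequence $a_n=\Delta(U_1+\dots+U_n)$ is therefore non-decreasing and satisfies $a_{mn}=a_ma_n$. Comparing powers of $n$ with powers of $2$ gives $a_n=n^\alpha$ for some $\alpha\ge0$. The maximum density of $U_1+\dots+U_n$ tends to zero, so this sum eventually dominates $2U_1$ in the dispersive order. Hence $\alpha>0$.

Now $m^\alpha\oplus n^\alpha=(m+n)^\alpha$. Homogeneity and monotonicity extend this to $a\oplus b=(a^p+b^p)^{1/p}$, where $p=1/\alpha$.

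By Theorem 5.1, $\Delta^p=\Phi_\mu$ with $\mu\ne0$. Uniqueness and (2.3) give $\mu(aI)=|a|^{2-p}\mu(I)$ for all Borel sets $I$ and all $a\neq0$. Thus $\mu$ is symmetric and $\mu[-T,T]=CT^{2-p}$ with $C>0$. This function must be non-decreasing and $O(T)$, so $1\le p\le2$. If $p=2$, then $\mu$ is an atom at $0$. Otherwise it is a multiple of $|\theta|^{1-p}d\theta$. ∎

## 6. Characterizations based on the BEWT

**Theorem 6.1.** *A functional on $\mathcal E_R^{(2)}$ is additive and monotone for $\le_{bew}$ if and only if*
$$\Phi(\mathbf X)=\int k_{X_1}\,d\mu_1+\int k_{X_2}\,d\mu_2,\tag{6.1}$$
*where $\mu_1$ and $\mu_2$ are finite admissible measures supported in $[-R,R]$. The measures are unique. In particular, $\Phi$ does not depend on the copula of $\mathbf X$.*

*Proof.* Sufficiency follows from (2.1) and Theorem 5.1.

For necessity, let $\Omega$ consist of two disjoint copies of $[-R,R]\times[0,R]$. Let $\kappa_{\mathbf X}$ equal $k_{12}^{\mathbf X}$ on the first copy and $k_{21}^{\mathbf X}$ on the second.

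If $\kappa_{\mathbf X}\le\kappa_{\mathbf Y}$, then $n\kappa_{\mathbf X}<(n+1)\kappa_{\mathbf Y}$ for every $n$. Theorem 4.1(b) gives $n\Phi(\mathbf X)\le(n+1)\Phi(\mathbf Y)$, and hence $\Phi(\mathbf X)\le\Phi(\mathbf Y)$. By Lemma 3.3 there are finite positive measures $\nu_1,\nu_2$ with
$$\Phi(\mathbf X)=\int k_{12}^{\mathbf X}(\theta,\eta)\,d\nu_1+\int k_{21}^{\mathbf X}(\theta,\eta)\,d\nu_2.\tag{6.2}$$

We show that both measures are carried by $\eta=0$. Let $\Pi$ be Poisson with mean $1$ and let $N_1,N_2$ be standard normal, all independent. For $c>0$ put
$$\mathbf X^c=\big(\Pi+N_1,\ c(N_2-\Pi)\big)\in\mathcal E_R^{(2)}.$$
Its transform $W_{12}$ does not depend on $c$, and its transform $W_{21}$ is proportional to $c$. Hence $\Phi(\mathbf X^c)$ is non-decreasing in $c$.

On the other hand, Example 2.1 gives
$$k_{12}^{\mathbf X^c}(\theta,\eta)=e^{-c\eta}k_\Pi(\theta)+\tfrac12,\qquad k_{21}^{\mathbf X^c}(\theta,\eta)=c^2\big(e^{\eta}k_\Pi(-c\theta)+\tfrac12\big).$$
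By (6.2), as $c\downarrow0$,
$$\Phi(\mathbf X^c)=\text{constant}-c\int\eta\,k_\Pi(\theta)\,d\nu_1+O(c^2).$$
Since $k_\Pi>0$ and $\eta\ge0$, monotonicity in $c$ forces $\nu_1\{\eta>0\}=0$. By symmetry $\nu_2\{\eta>0\}=0$. Thus (6.2) reduces to (6.1).

Finally, take vectors with independent components and hold one component fixed. On these vectors, $\le_{bew}$ is the excess wealth order of the other component. Lemma 3.2 gives admissibility and uniqueness. ∎

**Example 6.1.** Consider Gumbel's bivariate exponential law, with survival function $\exp(-\lambda_1x_1-\lambda_2x_2-\vartheta x_1x_2)$ and $\lambda_1,\lambda_2>R$. Sunoj and Babu (2026) computed
$$W_{12}(u_1,u_2)=\frac{\lambda_2(1-u_1)}{\lambda_1\lambda_2-\vartheta\log(1-u_2)},$$
with a symmetric formula for $W_{21}$. Both transforms decrease strictly in $\vartheta$. Yet every additive functional on $\mathcal E^{(2)}_R$ that is monotone for $\le_{bew}$ is constant in $\vartheta$.

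**Remark 6.1.** Additivity together with monotonicity under stretching of the components would not give Theorem 6.1. For $R>0$, put
$$\Psi(\mathbf X)=\tfrac14\sum_{\theta,\eta\in\{-R,R\}}\log Ee^{\theta X_1+\eta X_2}.$$
This functional is additive. By Lemma 3.1(a), applied under the tilts in the other component, it does not decrease when $X_i$ is replaced by $X_i+\phi(X_i)$ with $\phi$ non-decreasing, within the class. However, its value at $(\Pi+N_1,\Pi+N_2)$ exceeds its value at the independent vector with the same marginals by $(\cosh R-1)^2$.

Wealth is often modelled with Pareto tails, which have no exponential moments. The last theorem covers such tails. Its use of laws whose characteristic functions agree near the origin is in the spirit of Ruzsa and Székely (1988) and Mattner (1999).

**Theorem 6.2.** *If $2\le p<\infty$, the additive functionals on $\mathcal L_p^{(2)}$ that are monotone for $\le_{bew}$ are exactly*
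$$a_1\operatorname{Var}X_1+a_2\operatorname{Var}X_2,\qquad a_1,a_2\ge0.$$
*If $1\le p<2$, the only such functional is zero.*

*Proof.* Sufficiency follows from (2.1). For necessity, Theorem 6.1 with $R=0$ shows that $\Phi$ has the displayed form on $\mathcal E_0^{(2)}$, with some $a_1,a_2\ge0$.

Let $\psi_n(x)=n\arctan(x/n)$. Applying $\psi_n$ to both components preserves the conditioning events and makes each conditional law less dispersed. Hence
$$\Phi(\mathbf X)\ge a_1\operatorname{Var}\psi_n(X_1)+a_2\operatorname{Var}\psi_n(X_2)\ge0.$$
If $p<2$, taking components of infinite variance shows that $a_1=a_2=0$.

Let $P$ be the law of $\mathbf X\in\mathcal L_p^{(2)}$, and let $P_n$ be $P$ conditioned on $|x|\le n$. In both cases it now suffices to prove that $\Phi(P_n)\to\Phi(P)$ along a subsequence.

Extend $\Phi$ to all laws $C$ with finite $p$th moment by
$$\Phi(C)=\Phi(C*S)-\Phi(S),\qquad S\in\mathcal L_p^{(2)}.$$
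By additivity, this does not depend on $S$, and the extension is additive. Taking $S$ normal with small variances shows that it is non-negative.

Consider the convolution algebra of signed measures on $\mathbb R^2$ with finite norm
$$\|\nu\|=\int(1+|x|/\lambda)^p\,d|\nu|.$$
Let $f$ be a real Schwartz function with $\hat f=1$ near the origin, and put $f_\lambda(x)=\lambda^{-2}f(x/\lambda)$. By dominated convergence,
$$\|(P-\delta_0)*f_\lambda\|\le\iint(1+|y|)^p\,|f(y-x/\lambda)-f(y)|\,dy\,P(dx)\to0\qquad(\lambda\to\infty),$$
where $\delta_0$ is the unit mass at the origin. Fix $\lambda$ so that this norm is less than $1$. Then $\delta_0+(P-\delta_0)*f_\lambda$ has an inverse $\tau$, and $\hat\tau\hat P=1$ on a neighbourhood $O$ of the origin.

Since $\|P_n-P\|\to0$, the power series
$$\nu_n=\log\big(\delta_0+\tau*(P_n-P)\big)$$
converges for large $n$. It satisfies $\|\nu_n\|\to0$ and $\nu_n(\mathbb R^2)=0$, and $\hat P_n=\hat P\exp\hat\nu_n$ on $O$.

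Let $C_n^\pm$ be the compound Poisson laws whose intensities are the positive and negative parts of $\nu_n$. Then $\hat P_n\hat C_n^-=\hat P\hat C_n^+$ on $O$. Choose a law $S$ with a Schwartz density whose Fourier transform is supported in $O$. It follows that
$$P_n*C_n^-*S=P*C_n^+*S,$$
and so
$$\Phi(P_n)-\Phi(P)=\Phi(C_n^+)-\Phi(C_n^-).$$

Because $\|C_n^\pm-\delta_0\|\to0$, the $p$th moments of $C_n^\pm$ tend to zero. Along a suitable subsequence, the series of independent vectors with these laws converges in $L^p$. Additivity and non-negativity bound $\sum_n\big(\Phi(C_n^+)+\Phi(C_n^-)\big)$, over this subsequence, by the value of $\Phi$ at the sum of the series. Hence $\Phi(C_n^\pm)\to0$ along it, as required. ∎

**Remark 6.2.** Theorems 6.1 and 6.2 concern functionals defined on the whole of the stated classes, and their proofs use noise that is unbounded in both directions. They make no assertion about functionals defined only on bounded vectors or only on non-negative vectors.
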